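\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\allowdisplaybreaks

\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The exceptional set for mixture models with a prior on the number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doob's theorem shows that identifiable mixture models with a prior on the number of components $K$ are consistent outside a null set of parameters, but it does not say what this set contains.
We determine the set for the standard prior, which has symmetric Dirichlet weights with a fixed parameter and i.i.d.\ component parameters.
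We assume that the component family is analytic and first-order identifiable on a bounded semialgebraic domain, and that the component densities and the base density are bounded above and away from zero.
Apart from parameters with repeated components, only one distribution can then be exceptional: the prior predictive distribution.
If it is a finite mixture with $d$ free parameters, the posterior is almost surely consistent there if and only if $\E K^{d/2}<\infty$, and consistent in probability if and only if $k^{d/2}\Pr(K\ge k)\to0$.
Failure occurs in ordinary models.
For instance, a Cauchy mixture with uniform priors on the weights and on a disc of location--scale pairs, and with the default prior $\Pr(K=k)=1/(k(k+1))$, is inconsistent at the Cauchy distribution at the center of the disc.
\end{abstract}

\noindent{\small MSC 2020: Primary: 62G20; Secondary: 62F15, 60F15.}

\section{Introduction}

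A common way to infer the number of components in a mixture is to give it a prior \citep{richardson1997,miller2018}.
Unlike Dirichlet process mixtures \citep{miller2014}, such models come with a consistency guarantee for this number.
Building on \citet{doob1949} and \citet{nobile1994}, \citet{miller2022} proved almost sure consistency at Lebesgue-almost every parameter, assuming little more than identifiability and a prior that charges all sets of positive measure.
As he points out, the argument cannot decide whether a given parameter is exceptional.

Other results suggest that for smooth models the null set is a by-product of the proof.
\citet{chambaz2008} give error bounds at each fixed parameter, for the posterior mode when $K$ is bounded and for a sequential estimator when it is not.
\citet{hairault2022} prove consistency of the Bayes factor for a strongly identifiable finite mixture against a Dirichlet process mixture.
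\citet[Theorem 3.1]{guha2021} state almost sure consistency for $K$ with no exceptional set and no tail condition on the prior, for first-order identifiable families on a compact set with $\mathrm{Dirichlet}(\gamma/k,\ldots,\gamma/k)$ weights.

In this article, we show that the null set cannot be removed for the $\mathrm{Dirichlet}(\gamma,\ldots,\gamma)$ weights of \citet{richardson1997} and \citet{miller2018}.
Under the boundedness, analyticity and identifiability conditions of Section~\ref{sec:conditions}, we find it exactly.
Among parameters with distinct components, the posterior is consistent wherever the true distribution differs from the prior predictive distribution of one observation, however heavy the tail of the prior on $K$.
When the two coincide, almost sure consistency is equivalent to $\E K^{d/2}<\infty$, where $d$ is the dimension of the true model, and consistency in probability is equivalent to $k^{d/2}\Pr(K\ge k)\to0$.
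These conditions can fail for the priors on $K$ proposed by \citet{grazian2020} and \citet{fruhwirth2021}.
In particular, the statement of \citet{guha2021} does not carry over to a fixed Dirichlet parameter.

The source of the failure is easy to describe.
Given $K=k$, a random mixture lies within about $k^{-1/2}$ of the prior predictive distribution.
If that distribution is the truth, then models with $k\ge n$ components fit $n$ observations with no penalty for complexity, while the true model pays the usual factor $n^{-d/2}$.
This suggests the criterion for convergence in probability.
The almost sure criterion is harder, since it is decided by rare excursions of the likelihood.

Heavy tails are known to cause trouble in related nonparametric problems.
\citet{deblasi2013} show that a heavy-tailed prior on the number of species can pull the posterior to the prior guess when the data are continuous, and \citet{linero2026} obtains inconsistency from the tail of the prior on a Dirichlet process concentration parameter.
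Here the truth is a point with nonsingular Fisher information in a finite-dimensional model of positive prior probability.
Our examples rely on an infinite mixture being equal to a finite one.
This is an instance of the nonidentifiability of infinite mixtures whose kernels satisfy a differential equation, studied by \citet{le2026}.
In the proofs, we borrow the combination of tests and prior mass bounds from \citet{chambaz2008} and \citet{rousseau2011}, and the use of mixture likelihood ratios for boundary crossing from \citet{robbins1970}.

Our conditions are much stronger than those of \citet{miller2022}.
This strengthens the counterexamples but limits the classification.
It does not cover normal mixtures, whose likelihood ratios are unbounded, nor Dirichlet parameters that vary with $k$, nor hyperpriors on the base distribution.

Section~\ref{sec:model} gives the model, the conditions and two examples.
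The results are in Section~\ref{sec:results} and are proved in Section~\ref{sec:proofs}, using estimates collected in Appendix~\ref{sec:support}.

\section{Model}
\label{sec:model}

Let $\V\subseteq\R^D$ be a nonempty, bounded, connected, open semialgebraic set, such as an open ball or box.
For $v\in\V$, let $F_v$ be a distribution on a measurable space $\X$, with density $f_v$ relative to a probability measure $\mu$.
Put $\Delta_k=\{w\in(0,1]^k:\sum_i w_i=1\}$, $\Theta_k=\Delta_k\times\V^k$ and $\Theta=\bigcup_{k\ge1}\Theta_k$.
For $\theta=(w,v)\in\Theta_k$, let $P_\theta=\sum_i w_iF_{v_i}$, with density $p_\theta$.
We study the model
\begin{align}
\label{eq:model}
\begin{split}
K&\sim\pi,\\
W\mid K=k&\sim\mathrm{Dirichlet}(\gamma,\ldots,\gamma),\\
V_1,\ldots,V_k\mid W,\,K=k&\sim H\ \text{ i.i.d.},\\
X_1,\ldots,X_n\mid W,V&\sim P_{(W,V)}\ \text{ i.i.d.}
\end{split}
\end{align}
We write $\Pr$ and $\E$ for probability and expectation under \eqref{eq:model}, and $X_{1:n}$ for the data.
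The \emph{prior predictive distribution} is
\[
P_H=\int F_v\,H(dv).
\]

\subsection{Conditions}
\label{sec:conditions}

\begin{condition}[Components]\label{cond:family}~
\begin{enumerate}
\item There is an open set $\mathcal U\subseteq\mathbb C^D$ containing the closure $\overline\V$ such that $f_v(x)$ extends to a bounded function on $\mathcal U\times\X$, holomorphic in $v$ and measurable in $x$. Further, $\inf_{v\in\V,\,x\in\X}f_v(x)>0$.
\item (First-order identifiability) For all $k$ and all distinct $v_1,\ldots,v_k\in\overline\V$, the functions $f_{v_i}$ and the coordinates of $\nabla_v f_{v_i}$, $1\le i\le k$, are linearly independent in $L^2(\mu)$.
\end{enumerate}
\end{condition}

\begin{condition}[Prior]\label{cond:prior}~
\begin{enumerate}
\item $\pi(k)>0$ for all $k\ge1$, and $\gamma>0$ does not depend on $k$.
\item $H$ has a Lebesgue density that is bounded above and away from zero on $\V$.
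\end{enumerate}
\end{condition}

These imply Conditions 2.1 and 2.2 of \citet{miller2022}.
By Cauchy's estimates, each derivative of $f_v(x)$ in $v$ is bounded on $\overline\V\times\X$.

\subsection{Examples}
\label{sec:examples}

Proposition~\ref{prop:examples} verifies Condition~\ref{cond:family} for the following two families.

\textit{Cauchy mixtures.}
Let $F_{(a,b)}$ be the Cauchy distribution with location $a$ and scale $b$, let $\mu=F_{(0,1)}$, and let $\V$ be an open disc whose closure lies in $\{b>0\}$.
The density is harmonic in $(a,b)$.
So if $H$ is uniform, the mean value property shows that $P_H$ is the Cauchy distribution indexed by the center of $\V$.

In fact, every mixture in this model is a prior predictive distribution.
Given $\theta=(w,v)\in\Theta$, let $H_i$ be the image of the uniform distribution under a conformal automorphism of $\V$ that takes the center to $v_i$.
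Conformal maps preserve harmonicity, so $P_{H_i}=F_{v_i}$.
Thus $H=\sum_iw_iH_i$ satisfies $P_H=P_\theta$, and its density is positive and real analytic on $\overline\V$.

\textit{Von Mises--Fisher mixtures.}
Let $\mu$ be uniform on the unit sphere in $\R^D$, $D\ge2$, let $f_v(x)\propto e^{v\cdot x}$, and let $\V$ be a ball centered at $0$.
For every rotation-invariant $H$, we have $P_H=\mu=F_0$.

\section{Main results}
\label{sec:results}

Call $\theta_0\in\Theta_{k_0}$ \emph{minimal} if its $k_0$ component parameters are distinct.
Let $\tilde B(\theta_0,\eps)$ be the set of points of $\Theta_{k_0}$ at distance less than $\eps$ from some relabeling of $\theta_0$.
The posterior is \emph{almost surely consistent} at $\theta_0$ if, for $X_1,X_2,\ldots$ i.i.d.\ from $P_{\theta_0}$ and all $\eps>0$,
\[
\Pr\big((W,V)\in\tilde B(\theta_0,\eps)\mid X_{1:n}\big)\to1
\]
almost surely.
This includes $\Pr(K=k_0\mid X_{1:n})\to1$, and it is the conclusion of \citet[Theorem 3.1]{miller2022}.
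\emph{Consistency in probability} is defined in the same way.

A parameter that is not minimal represents a mixture with fewer components, and the posterior is never consistent there; see \eqref{eq:fixedk} below.
The next two theorems cover all other parameters.

\begin{theorem}
\label{thm:away}
Under Conditions \ref{cond:family} and \ref{cond:prior}, the posterior is almost surely consistent at every minimal $\theta_0$ with $P_{\theta_0}\ne P_H$.
\end{theorem}

By identifiability, at most one minimal parameter remains, up to relabeling.

\begin{theorem}
\label{thm:main}
Under Conditions \ref{cond:family} and \ref{cond:prior}, suppose $\theta_0\in\Theta_{k_0}$ is minimal and $P_{\theta_0}=P_H$.
Let $d=k_0(D+1)-1$, and let $X_1,X_2,\ldots$ be i.i.d.\ from $P_{\theta_0}$.
\begin{enumerate}
\item If $\E K^{d/2}<\infty$, the posterior is almost surely consistent at $\theta_0$. If $\E K^{d/2}=\infty$, then
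\[
\liminf_{n\to\infty}\Pr(K=k_0\mid X_{1:n})=0\quad\text{almost surely.}
\]
\item The posterior is consistent in probability at $\theta_0$ if and only if $k^{d/2}\Pr(K\ge k)\to0$.
\item Suppose $k^\nu\Pr(K\ge k)$ is bounded above and away from zero for some $\nu\in(0,d/2)$.
Then $\Pr(K=k_0\mid X_{1:n})\to0$ almost surely, and for every positive sequence $\eps_n\to0$,
\[
\Pr(\eps_n n\le K\le n/\eps_n\mid X_{1:n})\to1\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

For Cauchy mixtures with uniform $H$, we have $d=2$.
The criteria in parts 1 and 2 are then the conditions for the strong and weak laws of large numbers for $K$.
The default prior $\pi(k)=1/(k(k+1))$ of \citet{grazian2020} fails both.
The prior $\pi(k)\propto1/(k^2\log(k+1))$ gives consistency in probability but not almost surely.

For von Mises--Fisher mixtures with $D\ge3$, rotation-invariant $H$ and the same default prior, part 3 applies.
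On uniform data, for which $k_0=1$, the posterior number of components is of order $n$.

The beta-negative-binomial prior $\mathrm{BNB}(1,4,3)$ of \citet{fruhwirth2021} has $\Pr(K\ge k)$ of order $k^{-4}$.
With fixed $\gamma$, it fails both criteria once $d\ge8$, for example at a three-component Cauchy mixture equal to $P_H$.
No polynomial tail suffices for all base distributions.

\begin{corollary}
\label{cor:moments}
Consider the Cauchy family of Section~\ref{sec:examples}, and fix $\gamma$ and $\pi$ as in Condition~\ref{cond:prior}(1).
If all moments of $\pi$ are finite, then for every $H$ satisfying Condition~\ref{cond:prior}(2), the posterior is almost surely consistent at every minimal parameter.
Otherwise, for every minimal $\theta_0$ with sufficiently many components, there is such an $H$, with real analytic density, for which the posterior is not consistent in probability at $\theta_0$.
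\end{corollary}

\section{Proofs}
\label{sec:proofs}

Fix a minimal $\theta_0=(w^0,v^0)\in\Theta_{k_0}$, and put $d=k_0(D+1)-1$ and $q=d+1$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
Unless stated otherwise, they depend only on the model and $\theta_0$.

\textit{Marginal likelihoods.}
Write $P_0=P_{\theta_0}$ and $p_0=p_{\theta_0}$.
We also use $P_\theta$ for the law of an i.i.d.\ sequence, $E_\theta$ for the corresponding expectation, and $P_\theta h$ for $\int h\,dP_\theta$.
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_0)$, and define
\[
u_v=f_v/p_0-1,\qquad g_\theta=p_\theta/p_0-1,\qquad g_H=\int u_v\,H(dv).
\]
Then $c\le1+g_\theta\le C$.
Let $\Pi$ be the prior on $\Theta$, and let $\Pi_k$ be the prior given $K=k$.
For measurable $A\subseteq\Theta$, put
\[
M_n(A)=\int_AL_n(\theta)\,\Pi(d\theta),\qquad L_n(\theta)=\prod_{i=1}^n(1+g_\theta(X_i)).
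\]
Under $P_0$, $M_n(A)$ is a nonnegative martingale with mean $\Pi(A)$.
Set $M_n^0=M_n(\Theta_{k_0})$ and $R_n=M_n(\Theta\setminus\Theta_{k_0})/M_n^0$, so that $\Pr(K=k_0\mid X_{1:n})=1/(1+R_n)$.
By Proposition~\ref{prop:true}(3), consistency in either sense is equivalent to $R_n\to0$ in that sense.

\textit{Test functions.}
Let $s=\nabla_\theta\log p_\theta|_{\theta_0}:\X\to\R^d$ be the score in the coordinates $(w_1,\ldots,w_{k_0-1},v)$, and put
\[
S_n=\sum_{i=1}^ns(X_i),\qquad m(\theta)=P_\theta s=\langle g_\theta,s\rangle .
\]
Let $\mathcal H\subseteq L^2(P_0)$ be the closed linear span of $\{u_v:v\in\V\}$.
Its elements have mean zero, and it contains $g_H$, every $g_\theta$ and the coordinates of $s$.
By Condition~\ref{cond:family}, $\mathcal H$ is infinite-dimensional, and the coordinates of $s$ are bounded and linearly independent.

If $g_H$ lies outside the span of these coordinates, put $\psi=g_H$.
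Otherwise let $\psi$ be any $u_v$ outside this span.
Then $\phi=(s,\psi)$ has $q$ bounded, linearly independent coordinates in $\mathcal H$, and their span contains $g_H$.
Hence
\begin{equation}
\label{eq:separate}
P_H\ne P_0\quad\Longrightarrow\quad P_H\phi=\langle g_H,\phi\rangle\ne0 .
\end{equation}
Finally, take a dense sequence $(v^{(r)})_{r\ge1}$ in $\V$, and define a bounded map $\chi:\X\to\ell^2$ and a discrepancy $\rho$ by
\[
\chi=\big(\phi,\,(2^{-r}u_{v^{(r)}})_{r\ge1}\big),\qquad \rho(\theta)=|P_\theta\chi|,
\]
where $|\cdot|$ denotes the Euclidean or $\ell^2$ norm.
We have $|m|\le|P_\theta\phi|\le\rho\le C\|g_\theta\|$.
These definitions extend to the closure $\overline\Theta_k$, and $\rho(\theta)=0$ if and only if $P_\theta=P_0$.
Let $k_1>k_0$ be as in Proposition~\ref{prop:large}, and put $A_*=\{K\ge k_1\}$.

\begin{proof}[\bf Proof of Theorem \ref{thm:away}]
Propositions \ref{prop:fixed} and \ref{prop:test}(2) give
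\begin{equation}
\label{eq:fixedk}
n^{d/2}M_n(\Theta_k)\to0\quad\text{almost surely, for each }k\ne k_0,
\end{equation}
whether or not $P_0=P_H$.
If $P_0\ne P_H$, averaging Proposition~\ref{prop:large}(1) over $k$ gives $\Pi(A_*\cap\{\rho\le\eps\})\le C\eps^{d+1}$.
So $n^{d/2}M_n(A_*)\to0$ almost surely as well.
Since $M_n^0\ge cn^{-d/2}$ by Proposition~\ref{prop:true}(1), $R_n\to0$ almost surely.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
By \eqref{eq:fixedk}, $R_n-M_n(A_*)/M_n^0\to0$ almost surely, so only large $K$ matter.
We first record two estimates, then prove parts 2 and 3, and finish with the two halves of part 1.

\textit{Two estimates for large $K$.}
For integers $j,l\ge0$, let
\[
a_j=2^{jd/2}\,\Pr(2^j\le K<2^{j+1}),\qquad b_l=\sum_{j\ge0}2^{-|j-l|/2}a_j .
\]
Thus $\E K^{d/2}<\infty$ if and only if $\sum_ja_j<\infty$.
For $2^l\le n<2^{l+1}$ and $x\ge1$, Proposition~\ref{prop:large}(2) gives
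\begin{equation}
\label{eq:mass}
\Pi\big(A_*\cap\{\rho\le x/\sqrt n\}\big)\le Cx^q\sum_k\pi(k)\min\{1,k/n\}^{q/2}\le Cb_l\,n^{-d/2}x^q .
\end{equation}
The last step groups $k$ into dyadic blocks and uses $d\ge1$ for the blocks with $j>l$.

Next, for $P_0$-almost every $x$, we have $\int g_\theta(x)\,d\Pi_k=g_H(x)=0$, and hence
\[
\int g_\theta(x)^2\,d\Pi_k=\frac{\gamma+1}{k\gamma+1}\int u_v(x)^2H(dv)\le C/k .
\]
Since $\log(1+g_\theta)\ge g_\theta-Cg_\theta^2$, Jensen's inequality gives $\int L_n\,d\Pi_k\ge e^{-Cn/k}$.
Therefore
\begin{equation}
\label{eq:jensen}
M_n(K\ge n)\ge c\,\Pr(K\ge n)\quad\text{almost surely.}
\end{equation}

\textit{Part 2.}
If $k^{d/2}\Pr(K\ge k)\to0$, then $a_j\to0$, so $b_l\to0$.
By \eqref{eq:mass} and Proposition~\ref{prop:test}(1), $n^{d/2}M_n(A_*)\to0$ in probability, and so does $R_n$.
Conversely, $n^{d/2}M_n^0$ is bounded in probability by Proposition~\ref{prop:true}(2).
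So if $R_n\to0$ in probability, \eqref{eq:jensen} forces $n^{d/2}\Pr(K\ge n)\to0$.

\textit{Part 3.}
By \eqref{eq:jensen}, $M_n(\Theta)\ge cn^{-\nu}$.
Proposition~\ref{prop:true}(2) and the law of the iterated logarithm give $M_n^0\le n^{-d/2}(\log n)^C$ eventually, almost surely.
With \eqref{eq:fixedk}, this shows that $\Pr(K<k_1\mid X_{1:n})\to0$ almost surely.
Next, $M_n(K>n/\eps_n)$ has mean at most $C\eps_n^\nu n^{-\nu}$.
Finally, Proposition~\ref{prop:large}(2) gives
\[
\Pi\big(k_1\le K<\eps_nn,\ \rho\le x/\sqrt n\big)\le Cx^q\sum_{k<\eps_nn}\pi(k)(k/n)^{q/2}\le Cx^q\eps_n^{q/2-\nu}n^{-\nu}.
\]
So $n^\nu M_n(k_1\le K<\eps_nn)\to0$ in probability by Proposition~\ref{prop:test}(1), and part 3 follows.

\textit{Part 1, finite moment: three regions.}
Suppose $\sum_ja_j<\infty$.
Then $\sum_lb_l<\infty$, and $2^{-1/2}\le b_{l+1}/b_l\le2^{1/2}$.
So $t_l=\log(1/b_l)$ tends to infinity with bounded increments, and $r_l=(t_l2^{-l})^{1/2}$ satisfies $r_{l+1}/r_l\to2^{-1/2}$.
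Let $\Lambda=\max\{1,1/c_0\}$, with $c_0$ as in Proposition~\ref{prop:test}.
Fix $\delta>0$, let $l$ be large, and write $n=2^l$.
Cover $A_*$ by
\[
A_1=A_*\cap\{\|g_\theta\|\le r_l/2\},\qquad A_2=A_*\cap\{\rho\ge2\sqrt\Lambda\,r_l\},\qquad A_3=A_*\setminus(A_1\cup A_2).
\]

For $A_1$, \eqref{eq:mass} gives $\Pi(A_1)\le Cb_lt_l^{q/2}n^{-d/2}$.
For $\theta,\theta'\in A_1$,
\[
E_0L_{2n}(\theta)L_{2n}(\theta')=(1+\langle g_\theta,g_{\theta'}\rangle)^{2n}\le e^{t_l/2}=b_l^{-1/2}.
\]
So Doob's maximal inequality gives
\begin{equation}
\label{eq:A1}
P_0\Big(\max_{i\le2n}M_i(A_1)>\delta n^{-d/2}\Big)\le C\delta^{-2}b_l^{3/2}t_l^q\le C\delta^{-2}b_l .
\end{equation}

For $A_2$, use \eqref{eq:mass} and the second assertion of Proposition~\ref{prop:test}(1), with $t=\Lambda t_l$, to get
\begin{equation}
\label{eq:A2}
P_0\Big(\sup_{i\ge n}M_i(A_2)>\delta n^{-d/2}\Big)\le2b_l+C\delta^{-1}b_l .
\end{equation}

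For $A_3$, let $\tau$ be the first $i\ge n$ with $M_i(A_3)>\delta M_i^0$.
Changing measure at $\tau$ and using Proposition~\ref{prop:true}(1),
\begin{align*}
P_0(\tau<2n)&\le\delta^{-1}E_0\big[M_\tau(A_3)/M_\tau^0;\,\tau<2n\big]
=\delta^{-1}\int_{A_3}E_\theta\big[1/M_\tau^0;\,\tau<2n\big]\,d\Pi\\
&\le C\delta^{-1}n^{d/2}\int_{A_3}E_\theta\max_{n\le i<2n}e^{-c|S_i|^2/n}\,d\Pi .
\end{align*}
By the maximal inequality \eqref{eq:pinelis}, outside an event of $P_\theta$-probability at most $2e^{-cn|m|^2}$ we have $|S_i-im|\le n|m|/2$ for all $i\le2n$.
Then $|S_i|\ge n|m|/2$ for $n\le i<2n$.
So the last integrand is at most $3e^{-cn|m|^2}$.
Parts 2 and 3 of Proposition~\ref{prop:large} give, for all $\eps>0$,
\[
\Pi_k(A_3\cap\{|m|\le\eps\})\le C(\sqrt k\,\eps)^d\min\{\sqrt k\,r_l,\,(\sqrt k\,r_l)^{-2}\}.
\]
Summing over the shells $x-1\le\sqrt n\,|m|\le x$, $x=1,2,\ldots$, we obtain
\begin{equation}
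\label{eq:A3}
P_0(\tau<2n)\le C\delta^{-1}\sum_k\pi(k)k^{d/2}\min\{\sqrt k\,r_l,\,(\sqrt k\,r_l)^{-2}\}.
\end{equation}
Since $r_l$ eventually decreases geometrically, the sum of the minimum over large $l$ is bounded uniformly in $k$.
Thus \eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:A3} are all summable in $l$.
By the Borel--Cantelli lemma and $M_i^0\ge ci^{-d/2}$, we get $\limsup_iM_i(A_*)/M_i^0\le C\delta$ almost surely.
As $\delta$ is arbitrary, $R_i\to0$ almost surely.

\textit{Part 1, infinite moment: excursions.}
Suppose $\sum_ja_j=\infty$.
Put $a_j'=\min\{a_j,1\}$ and $\alpha_j=a_j'/\sum_{i\le j}a_i'$.
Then $\alpha_j\to0$ and $a_j/\alpha_j\to\infty$, while $\sum_j\alpha_j=\infty$ by the Abel--Dini theorem.
We construct events $\mathcal E_j$, with probabilities of order $\alpha_j$, on which the posterior odds reach order $a_j/\alpha_j$.
All indices $i,j$ below are taken sufficiently large.

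Let $C_1$ be as in Proposition~\ref{prop:large}(4), let $\Lambda_1,\Lambda_2$ be constants chosen below, and define
\[
n_j=\lceil\Lambda_12^j\log(1/\alpha_j)\rceil,\qquad n_j'=\lfloor2^j\log(1/\alpha_j)/(2C_1)\rfloor,
\]
\[
B_j=\big\{2^j\le K<2^{j+1},\ |m|\le n_j^{-1/2},\ P_\theta\psi\ge2^{-(j+1)/2},\ \|g_\theta\|^2\le C_12^{-j}\big\}.
\]
As $n_j\ge2^{j+1}$, Proposition~\ref{prop:large}(4) gives
\begin{equation}
\label{eq:Bj}
\Pi(B_j)\ge c\,a_jn_j^{-d/2}.
\end{equation}
Let $Q_j$ be the law of the data when $\theta\sim\Pi(\cdot\mid B_j)$.
Its likelihood ratio to $P_0$ at time $n$ is $Y_{j,n}=M_n(B_j)/\Pi(B_j)$.
Put
\[
\tau_j=\inf\{n:Y_{j,n}\ge1/\alpha_j\},\qquad
\mathcal E_j=\big\{n_j'<\tau_j\le n_j,\ |S_{\tau_j}|\le\Lambda_2\sqrt{n_j}\big\}.
\]
For $\theta\in B_i$ and $\theta'\in B_j$, we have $\langle g_\theta,g_{\theta'}\rangle\le C_12^{-(i+j)/2}$.
Hence $Y_{i,n}Y_{j,n}(1+C_12^{-(i+j)/2})^{-n}$ is a $P_0$-supermartingale.
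So for every stopping time $\sigma\le n$, and with $i=j$ allowed,
\begin{equation}
\label{eq:product}
E_0\,Y_{i,\sigma}Y_{j,\sigma}\le\exp\big(C_1n\,2^{-(i+j)/2}\big).
\end{equation}

\textit{Probability of one excursion.}
We show that $Q_j(\mathcal E_j)\ge1/2$.
First, by \eqref{eq:product},
\[
Q_j(\tau_j\le n_j')=E_0[Y_{j,\tau_j};\,\tau_j\le n_j']\le\alpha_jE_0Y_{j,\tau_j\wedge n_j'}^2\le\alpha_j^{1/2}.
\]
Second, let $\mathcal R$ be the event $\sum_{r\le n_j}\psi(X_r)\ge n_j2^{-(j+1)/2}/2$.
By Hoeffding's inequality, $P_0(\mathcal R)$ and $Q_j(\mathcal R^c)$ are at most $\exp(-cn_j2^{-j})$, where $c$ depends only on $\sup|\psi|$.
Choose $\Lambda_1$ so that this is at most $\alpha_j^2$.
Since $Y_{j,n_j}<1/\alpha_j$ on $\{\tau_j>n_j\}$,
\[
Q_j(\tau_j>n_j)\le Q_j(\mathcal R^c)+P_0(\mathcal R)/\alpha_j\le2\alpha_j .
\]
Third, $n_j|m|\le\sqrt{n_j}$ on $B_j$, so by \eqref{eq:pinelis} we can choose $\Lambda_2$ such that $Q_j(\max_{n\le n_j}|S_n|>\Lambda_2\sqrt{n_j})\le1/4$.
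Together these give $Q_j(\mathcal E_j)\ge1/2$.

Because $Y_{j,n}\le CY_{j,n-1}$, we have $1/\alpha_j\le Y_{j,\tau_j}\le C/\alpha_j$ on $\mathcal E_j$.
The identity $Q_j(\mathcal E_j)=E_0[Y_{j,\tau_j};\mathcal E_j]$ now yields
\begin{equation}
\label{eq:single}
c\,\alpha_j\le P_0(\mathcal E_j)\le\alpha_j .
\end{equation}

\textit{Probability of two excursions.}
Let $i<j$ and $\sigma=\tau_i\wedge\tau_j\wedge n_i$.
The event $\mathcal E_i\cap\mathcal E_j$ requires $\tau_i\wedge\tau_j\le n_i$.
In that case, one of $\alpha_iY_{i,\sigma}$ and $\alpha_jY_{j,\sigma}$ is at least $1$.
By the maximal inequality for nonnegative martingales, the other bounds the conditional probability, given the data up to time $\sigma$, that the other stopping time is finite.
So by \eqref{eq:product},
\[
P_0(\mathcal E_i\cap\mathcal E_j)\le\alpha_i\alpha_jE_0Y_{i,\sigma}Y_{j,\sigma}\le\alpha_j\,\alpha_i^{1-\eta_{ij}},\qquad\eta_{ij}=2\Lambda_1C_12^{-(j-i)/2}.
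\]
It follows that
\begin{equation}
\label{eq:pair}
P_0(\mathcal E_i\cap\mathcal E_j)\le\alpha_j(\alpha_i+\eta_{ij}).
\end{equation}
Indeed, if $\eta_{ij}\le1$ this follows from $\alpha^{1-\eta}\le(1-\eta)\alpha+\eta$, and if $\eta_{ij}>1$ it follows from \eqref{eq:single}.

\textit{Infinitely many excursions.}
Since $\sum_{i<j}\eta_{ij}\le C$, \eqref{eq:single} and \eqref{eq:pair} give
\[
\sum_{i,j\le J}P_0(\mathcal E_i\cap\mathcal E_j)\le\Big(\sum_{j\le J}\alpha_j\Big)^2+C\sum_{j\le J}\alpha_j .
\]
For events whose probabilities have a divergent sum, the lemma of \citet{kochen1964} states that
\[
P_0(\mathcal E_j\text{ infinitely often})\ge\limsup_{J\to\infty}\frac{\big(\sum_{j\le J}P_0(\mathcal E_j)\big)^2}{\sum_{i,j\le J}P_0(\mathcal E_i\cap\mathcal E_j)},
\]
and here the right side is positive.
On $\mathcal E_j$ we have $\tau_j\ge cn_j$ and $|S_{\tau_j}|^2\le C\tau_j$.
So by Proposition~\ref{prop:true}(2), almost surely $M_{\tau_j}^0\le Cn_j^{-d/2}$ for all large $j$ such that $\mathcal E_j$ occurs.
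For those $j$, \eqref{eq:Bj} gives
\[
R_{\tau_j}\ge\frac{\Pi(B_j)}{\alpha_jM_{\tau_j}^0}\ge c\,\frac{a_j}{\alpha_j}.
\]
Hence $\limsup_nR_n=\infty$ with positive probability.
Since $R_n$ is symmetric in $X_1,\ldots,X_n$, this probability is $1$ by the Hewitt--Savage zero--one law.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:moments}]
The first assertion follows from Theorems \ref{thm:away} and \ref{thm:main}(1).
For the second, suppose $\E K^r=\infty$, and let $d=3k_0-1>2r$.
Then $k^{d/2}\Pr(K\ge k)$ is unbounded.
Take $H$ with $P_H=P_{\theta_0}$ as in Section~\ref{sec:examples}, and apply Theorem~\ref{thm:main}(2).
\end{proof}

\appendix
\section{Supporting results}
\label{sec:support}

In Propositions \ref{prop:true}--\ref{prop:test}, we assume Conditions \ref{cond:family} and \ref{cond:prior} and keep the notation of Section~\ref{sec:proofs}.
We use the following inequality of \citet[Theorem 3.5]{pinelis1994}.
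If $Z_1,\ldots,Z_n$ are independent, centered elements of a separable Hilbert space with $|Z_i|\le b$, then
\begin{equation}
\label{eq:pinelis}
\Pr\Big(\max_{i\le n}|Z_1+\cdots+Z_i|\ge r\Big)\le2\exp\big(-r^2/(2nb^2)\big).
\end{equation}

\begin{proposition}[The true number of components]\label{prop:true}~
\begin{enumerate}
\item For all $n\ge1$ and all data, $M_n^0\ge cn^{-d/2}\exp(c|S_n|^2/n)$.
\item $P_0$-almost surely, $M_n^0\le Cn^{-d/2}\exp(C|S_n|^2/n)$ for all large $n$.
\item For each $\eps>0$, $M_n(\Theta_{k_0}\setminus\tilde B(\theta_0,\eps))/M_n^0\to0$ $P_0$-almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
On a small ball $|h|\le r$, the prior density at $\theta_0+h$ is bounded above and away from zero, and Taylor's theorem gives $\log L_n(\theta_0+h)\ge h\cdot S_n-C_0n|h|^2$.
Choose $\kappa>0$ with $\kappa\sup|s|\le r/2$ and $4C_0\kappa\le1$.
For $h=\kappa S_n/n+h'$ with $|h'|\le r/(2\sqrt n)$,
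\[
\log L_n(\theta_0+h)\ge\kappa|S_n|^2/(2n)+h'\cdot S_n-C .
\]
The average of $e^{h'\cdot S_n}$ over this ball of values $h'$ is at least $1$, which proves part 1.

By the uniform strong law on the compact set $\overline\Theta_{k_0}$, $n^{-1}\log L_n(\theta)$ almost surely converges uniformly to $P_0\log(p_\theta/p_0)$.
This limit is continuous, and it is negative except at the relabelings of $\theta_0$.
So $M_n(\Theta_{k_0}\setminus\tilde B(\theta_0,\eps))$ decays exponentially, and part 3 follows from part 1.

The information matrix $P_0ss^{\mathsf T}$ is positive definite.
By the uniform strong law for the Hessian, there is a small fixed ball on which, almost surely, $\log L_n(\theta_0+h)\le h\cdot S_n-cn|h|^2$ for all large $n$.
A Gaussian integral bounds the contribution of this ball, and by symmetry that of each relabeling.
The remainder is exponentially small, which proves part 2.
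\end{proof}

\begin{proposition}[A fixed wrong number of components]\label{prop:fixed}
For each $k\ne k_0$, there are $C$ and $\eta\in(0,1]$, depending on $k$, such that $\Pi_k(\rho\le\eps)\le C\eps^{d+\eta}$ for all $\eps>0$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $k$, and it suffices to consider small $\eps$.
By identifiability, the zero set $Z$ of $\rho$ in $\overline\Theta_k$ consists of the points with the same mixing measure as $\theta_0$.
If $k<k_0$, then $Z$ is empty, so $\rho$ is bounded away from zero.

Let $k>k_0$.
The function $\rho^2$ is real analytic near $\overline\Theta_k$, being a uniformly convergent sum of functions holomorphic on a common complex neighborhood.
The {\L}ojasiewicz inequality \citep[Theorem 6.4]{bierstone1988} states that if $h_1,h_2$ are real analytic near a compact semialgebraic set, and $h_2$ vanishes at every zero of $h_1$ in that set, then $|h_2|\le C|h_1|^\kappa$ there for some $\kappa>0$.
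Hence, for some $\kappa>0$,
\begin{equation}
\label{eq:loj}
w_k\prod_{j\le k_0}|v_k-v_j^0|^2\le C\rho(\theta)^\kappa\quad\text{on }\overline\Theta_k .
\end{equation}

By compactness, it is enough to bound the mass of $\{\rho\le\eps\}$ in a neighborhood of each $\theta^*\in Z$.
After relabeling, $v_j^*=v_j^0$ and $w_j^*>0$ for $j\le k_0$.
With $t=\sum_{j\le k_0}w_j$, use the coordinates
\[
y=\big((w_j/t)_{j<k_0},(v_j)_{j\le k_0}\big)\in\R^d,\qquad z=(w_i,v_i)_{i>k_0}.
\]
Under $\Pi_k$ these are independent, and $y$ has a bounded density near $y^*$.
At $\theta^*$, each coordinate of $\partial p_\theta/\partial y$ is a positive multiple of the corresponding coordinate of $p_0s$.
So $\partial m/\partial y$ at $\theta^*$ is $P_0ss^{\mathsf T}$ times a positive diagonal matrix, and is invertible.
On a small product neighborhood of $(y^*,z^*)$, it follows that $|m(y,z)-m(y',z)|\ge c|y-y'|$.
For each $z$, the values of $y$ in this neighborhood with $\rho\le\eps$ therefore have probability at most $C\eps^d$.

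By \eqref{eq:loj}, there are no such $y$ unless $w_k\prod_j|v_k-v_j^0|^2\le C\eps^\kappa$.
This is a condition on $z$.
It has probability at most $C\eps^\eta$ for some $\eta\in(0,1]$, because $W_k$ has a beta distribution and $V_k$ has a bounded density.
\end{proof}

\begin{proposition}[Many components]\label{prop:large}
There are $k_1>k_0$ and $c,C,C_1>0$ such that the following hold for all $k\ge k_1$ and $\eps,r>0$.
\begin{enumerate}
\item If $P_H\ne P_0$, then $\Pi_k(\rho\le\eps)\le C\eps^q$.
\item If $P_H=P_0$, then $\Pi_k(|m|\le\eps,\ \rho\le r)\le C(\sqrt k\,\eps)^d\sqrt k\,r$. In particular, $\Pi_k(\rho\le\eps)\le C(\sqrt k\,\eps)^q$.
\item If $P_H=P_0$, then $\Pi_k(|m|\le\eps,\ \|g_\theta\|\ge r)\le C(\sqrt k\,\eps)^d(\sqrt k\,r)^{-2}$.
\item If $P_H=P_0$ and $\eps\le k^{-1/2}$, then
\[
\Pi_k\big(|m|\le\eps,\ P_\theta\psi\ge k^{-1/2},\ \|g_\theta\|^2\le C_1/k\big)\ge c(\sqrt k\,\eps)^d .
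\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Gamma_i\sim\mathrm{Gamma}(\gamma,1)$ and $V_i\sim H$ be independent, and put
\[
T=\sum_{i\le k}\Gamma_i,\qquad U=\sum_{i\le k}\Gamma_iu_{V_i}.
\]
Then $\theta=((\Gamma_i/T)_{i\le k},(V_i)_{i\le k})$ has law $\Pi_k$ and is independent of $T$, and $g_\theta=U/T$.
For large $k$, the event $G=\{\gamma k/2\le T\le2\gamma k\}$ has probability at least $1/2$, so
\begin{equation}
\label{eq:gamma}
\Pi_k(A)\le2\,\Pr(\theta\in A,\ G)\quad\text{for all measurable }A.
\end{equation}

\textit{A local limit theorem.}
Let $\Phi(v)=\langle u_v,\phi\rangle\in\R^q$ and $\xi_i=\Gamma_i\Phi(V_i)$, so that $\langle U,\phi\rangle=\sum_{i\le k}\xi_i$.
The coordinates of $\phi$ are linearly independent elements of $\mathcal H$, so those of $\Phi$ are linearly independent functions on $\V$.
Thus $J(v_1,\ldots,v_q)=\det[\Phi(v_1),\ldots,\Phi(v_q)]$ is real analytic and not identically zero on a connected neighborhood of $\overline\V^q$.
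By the Weierstrass preparation theorem, after a linear change of coordinates $J$ is locally a nonvanishing function times a monic polynomial in one variable.
So $|J|^{-\eta}$ is integrable over $\overline\V^q$ for all small $\eta>0$.

Let $p\in(1,2]$ be close enough to $1$ that the gamma density is in $L^p$ and $\E|J(V_1,\ldots,V_q)|^{-(1-1/p)}<\infty$.
Given $V_1,\ldots,V_q$, the sum $\xi_1+\cdots+\xi_q$ has a density whose $L^p$ norm is a constant times $|J|^{-(1-1/p)}$.
By Minkowski's inequality, its unconditional density is in $L^p$.
By the Hausdorff--Young inequality, some power of the modulus of the characteristic function of $\xi_1$ is integrable.

For i.i.d.\ vectors with this property and finite variance, $k^{-1/2}\sum_{i\le k}(\xi_i-\E\xi_i)$ has, for large $k$, a density that converges uniformly to a nondegenerate normal density \citep[Theorem 19.1]{bhattacharya1976}.
The same argument applies with $s$ in place of $\phi$.
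In particular, for large $k$,
\begin{equation}
\label{eq:density}
\langle U,\phi\rangle\text{ has density at most }Ck^{-q/2},\qquad\langle U,s\rangle\text{ has density at most }Ck^{-d/2}.
\end{equation}
Split the indices into the two halves $i\le\lfloor k/2\rfloor$ and $i>\lfloor k/2\rfloor$.
The sums over the two halves are independent, and each also satisfies \eqref{eq:density}.

\textit{Part 1.}
By \eqref{eq:separate}, $\bar\xi=\E\xi_1=\gamma P_H\phi\ne0$.
We may assume $2\gamma\eps\le|\bar\xi|/2$.
On $G\cap\{\rho\le\eps\}$ we have $|\sum_i\xi_i|\le2\gamma k\eps$, so the sum of $\xi_i-\bar\xi$ over one of the halves has norm at least $k|\bar\xi|/4$.
For either half, this has probability at most $Ck^{-q/2}$ by Markov's inequality, since the centered sum has $q$th moment at most $Ck^{q/2}$.
Given that half, the probability that $|\sum_i\xi_i|\le2\gamma k\eps$ is at most $C(\sqrt k\,\eps)^q$, by \eqref{eq:density} for the other half.
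Multiply these bounds and apply \eqref{eq:gamma}.

\textit{Part 2.}
On $G$, the event implies $|\langle U,s\rangle|\le2\gamma k\eps$ and $|\langle U,\psi\rangle|\le2\gamma kr$.
Apply \eqref{eq:gamma} and \eqref{eq:density}.

\textit{Part 3.}
Since $g_H=0$, the pair $(U,T-\gamma k)$ is a sum of $k$ centered, square-integrable i.i.d.\ elements of $L^2(P_0)\oplus\R$.
Let $N=(\|U\|^2+(T-\gamma k)^2)/k$.
Then $N\le2N'+2N''$, where $N'$ and $N''$ are the squared norms of the two half sums, divided by $k$.
Both have mean at most $C$.
In each term, condition on the half that it involves and apply \eqref{eq:density} to the other half.
This gives
\begin{equation}
\label{eq:weighted}
\E\big[N;\,|\langle U,s\rangle|\le2\gamma k\eps\big]\le C(\sqrt k\,\eps)^d .
\end{equation}
On $G$, $\|g_\theta\|\ge r$ implies $N\ge\gamma^2kr^2/4$.
So part 3 follows from \eqref{eq:gamma}, \eqref{eq:weighted} and Markov's inequality.

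\textit{Part 4.}
Now $\E\xi_1=0$ and $\sqrt k\,\eps\le1$.
By the local limit theorem, the event
\[
B=\big\{|\langle U,s\rangle|\le\gamma k\eps/2,\ \ 2\gamma\sqrt k\le\langle U,\psi\rangle\le3\gamma\sqrt k\big\}
\]
has probability at least $c(\sqrt k\,\eps)^d$ for large $k$, uniformly in $\eps$.
By \eqref{eq:weighted}, there is a constant $C_2$ such that $B\cap\{N\le C_2\}$ has probability at least half of this bound.
On that event, $G$ holds once $k$ is large.
Dividing $U$ by $T$ then gives $|m|\le\eps$, $P_\theta\psi\ge k^{-1/2}$ and $\|g_\theta\|^2\le4C_2/(\gamma^2k)$.
\end{proof}

\begin{proposition}[From prior mass to marginal likelihood]\label{prop:test}
There are $c_0,C>0$ such that the following hold for all measurable $A\subseteq\Theta$.
\begin{enumerate}
\item Let $n\ge1$ and $\beta>0$, and suppose $\Pi(A\cap\{\rho\le x/\sqrt n\})\le\beta n^{-d/2}x^q$ for all $x\ge1$.
Then for all $t\ge1$ and $\delta>0$,
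\[
P_0\Big(\sup_{i\ge n}M_i(A)>\delta n^{-d/2}\Big)\le2e^{-c_0t}+C\beta t^{q/2}/\delta .
\]
If $n\rho^2\ge4t$ on $A$, the factor $t^{q/2}$ may be omitted.
\item If $\sup_{\eps>0}\eps^{-d-\eta}\,\Pi(A\cap\{\rho\le\eps\})<\infty$ for some $\eta\in(0,1]$, then $n^{d/2}M_n(A)\to0$ $P_0$-almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal T=\{|\sum_{i\le n}\chi(X_i)|\le\sqrt{nt}\}$.
By \eqref{eq:pinelis}, $P_0(\mathcal T^c)\le2e^{-c_0t}$, and $P_\theta(\mathcal T)\le2e^{-cn\rho^2}$ whenever $n\rho^2\ge4t$.
The maximal inequality for nonnegative martingales, applied from time $n$, gives
\begin{align*}
\delta n^{-d/2}\,P_0\Big(\mathcal T,\ \sup_{i\ge n}M_i(A)>\delta n^{-d/2}\Big)
&\le E_0[M_n(A);\mathcal T]=\int_AP_\theta(\mathcal T)\,d\Pi\\
&\le\Pi(A\cap\{n\rho^2<4t\})+2\int_Ae^{-cn\rho^2}d\Pi .
\end{align*}
The first term is at most $C\beta n^{-d/2}t^{q/2}$, and it vanishes if $n\rho^2\ge4t$ on $A$.
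The second is at most $2\beta n^{-d/2}\sum_{x=1}^\infty x^qe^{-c(x-1)^2}$.
This proves part 1.
For part 2, apply part 1 with $n=2^l$, $t=l$ and $\beta$ a constant multiple of $2^{-l\eta/2}$, and use the Borel--Cantelli lemma.
\end{proof}

\begin{proposition}\label{prop:examples}
The two families in Section~\ref{sec:examples} satisfy Condition~\ref{cond:family}.
\end{proposition}

\begin{proof}
For the Cauchy family,
\[
f_{(a,b)}(x)=\frac{b(1+x^2)}{(x-a-\mathrm ib)(x-a+\mathrm ib)}.
\]
For complex $(a,b)$ near $\overline\V$, the points $a\pm\mathrm ib$ are bounded and stay away from the real axis.
So each factor in the denominator has modulus comparable to $1+|x|$, which gives part 1 of the condition.
Write $z_j=a_j+\mathrm ib_j$ for the point $v_j=(a_j,b_j)$.
After division by $1+x^2$, a linear combination as in part 2 takes the form
\[
\sum_j\mathrm{Im}\big\{c_j(x-z_j)^{-1}+c_j'(x-z_j)^{-2}\big\},
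\]
where $c_j\in\R$ is the coefficient of $f_{v_j}$, and the real and imaginary parts of $c_j'$ are the coefficients of its two derivatives.
This is a rational function of $x$, and the points $z_j,\bar z_j$ are all distinct.
By uniqueness of partial fractions, it vanishes only if all coefficients do.

For the von Mises--Fisher family, part 1 holds because the normalizing constant is entire and positive on $\R^D$.
A linear combination as in part 2 takes the form $\sum_j\ell_j(x)e^{v_j\cdot x}$, where $\ell_j$ is affine and is zero only if the corresponding coefficients are.
Suppose the sum vanishes on the sphere.
Restrict it to a great circle in a plane on which the projections of the $v_j$ are distinct, and parametrize the circle by $\zeta\in\mathbb C$ with $|\zeta|=1$.
This gives
\[
\sum_j\lambda_j(\zeta)\exp(z_j\zeta+\bar z_j/\zeta)=0,
\]
with Laurent polynomials $\lambda_j$ and distinct $z_j\in\mathbb C$.
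The identity extends to $\mathbb C\setminus\{0\}$.
Let $\zeta\to\infty$ along a ray on which the numbers $\mathrm{Re}(z_j\zeta)$ are distinct.
If any $\lambda_j$ were nonzero, one term would dominate the others, which is impossible.
So every $\ell_j$ vanishes on the circle.
The union of such circles is dense in the sphere, and hence every $\ell_j$ is zero.
\end{proof}

\end{document}
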